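# Resolution Replaces Width: Randomly Initialized CNNs Are Universally Reprogrammable

Claude

*Autonomous unpublished manuscript*

## Abstract

Which tasks can a frozen, randomly initialized network be made to perform by adding one fixed image to all of its inputs? For two-layer fully connected networks, such *reprogramming* provably solves certain linear classification problems. For deep convolutional neural networks (CNNs), the evidence has been experimental and conflicting. We answer the question for ReLU CNNs with global average pooling, allowing a scalar gain and offset at the output. When a $k\times k$ input is tiled over a large canvas, a single random CNN with $3\times3$ filters, about $k/2$ layers and $O(\log k)$ channels can, with probability tending to one, be reprogrammed to approximate every continuous function. Only the canvas grows with the task and the accuracy. This depth is optimal up to three layers, and a canvas of $\Theta(N)$ pixels is necessary and sufficient for fitting $N$ real labels. When the input is enlarged instead of tiled, the functions reachable with moderate gain are precisely the limits of sums of interactions between neighboring pixels. The proofs rest on the observation that a CNN acts linearly on monochromatic regions, away from their boundaries.

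## 1 Introduction

Elsayed et al. (2019) discovered that an image classifier can be repurposed without touching its weights. One draws the input $x$ of a new task on a larger canvas, adds a fixed image $p$, called the *program*, and reads the answer from the output of the network. This technique is known as adversarial reprogramming or visual prompting (Bahng et al., 2022).

Does it work because of what the network has learned, or does the architecture suffice? Elsayed et al. (2019) and Zheng et al. (2021) obtained poor results on untrained CNNs. Englert and Lazić (2022) obtained good results after recalibrating the normalization layers, and singled out the following problem.

> *Is a network with random weights reprogrammable?*

They proved that the answer is yes for two-layer fully connected networks, on Bernoulli and Gaussian-mixture tasks. The optimal classifiers for these tasks are linear. To our knowledge, the problem has remained open for deep CNNs, even for linear tasks.

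Weight sharing appears to be an obstacle. A CNN has the same finitely many weights however large the canvas is. The reprogrammed network is therefore a piecewise linear function of $x$ whose kinks point in finitely many fixed directions. An additive program can move these kinks, but it cannot rotate them or continuously adjust their coefficients.

Our way around this comes from the work of Nachum et al. (2022) on the geometry of random convolutional layers. They decompose a layer into contributions of local windows. For black and white images, only windows on a boundary distort the geometry, and their share vanishes when the resolution grows at a fixed filter size. They use this to explain why natural images are embedded almost isometrically. We use it as a design principle. On a white canvas the network responds linearly to a faint input. Each small defect in the canvas contributes an independently adjustable nonlinear term, and black regions cancel the linear terms.

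### 1.1 Our Contribution

We address a stronger form of the problem.

> *Can one random CNN of fixed size be reprogrammed to perform every task?*

Theorem 1 shows that it can, if the input is tiled over the canvas. On an $n\times n$ canvas, every smooth function is approximated uniformly with error $O(1/n)$. The same weights serve all targets and all accuracies. Proposition 1 shows that our depth requirement is optimal up to three layers.

Theorem 2 determines the order of the capacity of a program. Any $N$ digital images can be given arbitrary real labels, exactly, on a canvas of $O(N)$ pixels. In general at least $N-3$ pixels are needed.

Theorem 3 treats the more common layout, in which the input is enlarged to fill the canvas. Here the boundaries between enlarged pixels determine the answer. Every sum of functions of two neighboring pixels can be approximated, which includes every linear classifier. Anything beyond this requires a much larger gain.

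Corollary 1 removes the output offset for networks whose output is not always of one sign.

### 1.2 Related Work

The closest result is that of Englert and Lazić (2022). We borrow their idea of using the program to set the biases of first-layer neurons. Their construction controls all first-layer neurons, and so needs the width to be at most the input dimension. A CNN with several channels violates this condition. Their theorem needs no offset and gives explicit parameter ranges, whereas our approximation constants depend on the realized weights. Ye et al. (2026) study reprogramming from the viewpoint of learnability.

Williams et al. (2024) prove that random fully connected networks with trainable biases are universal. There, the width grows with the target and the accuracy. For transformers, Petrov et al. (2024) prove universality of prefix tuning with specially constructed weights. Hsu and Lai (2026) prove universal approximation by soft prompting of random transformers, and Liu et al. (2026) study fixed transformers that are programmed through their input embedding. These results concern attention models. Our network has only local ReLU layers and an average, and its input layout does not depend on the task.

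Besides the boundary idea of Nachum et al. (2022), we use their remark that a CNN behaves as a fully connected network on monochromatic images. This gives access to the dual activation of Cho and Saul (2009) and Daniely et al. (2016). We pass from integrals to finite sums by the sampling method of Maurey, as used by Barron (1993).

### 1.3 Notation

| Symbol | Meaning |
|---|---|
| $[n]$, $\mathbb Z_n$ | The set $\{0,\dots,n-1\}$, and the integers modulo $n$. |
| $\mathbf 1$, $-\mathbf 1$ | The constant white and black images. |
| $e_v$ | The image equal to $1$ at pixel $v$ and to $0$ elsewhere. |
| $[z]^s_u$ | The window of $z$ on the pixels $u+[s]^2$. |
| $\mathrm R$, $\odot$ | The entrywise ReLU and the entrywise product. |
| $\widehat{\mathrm R}(\rho)$ | The dual activation $\big(\sqrt{1-\rho^2}+(\pi-\cos^{-1}\rho)\rho\big)/\pi$. |
| $X$ | The set $[-1,1]^{k\times k}$ of task inputs. |
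| $\kappa$, $\kappa_r$ | Positive constants, absolute or depending only on the filter size $r$. Their values may change between occurrences. |
| $O(\cdot)$ | Hides constants that may depend on the weights, on $k$ and on the target function, but not on $n$, $N$ or $x$. |

## 2 Setting and Definitions

The network has $L\ge3$ layers, $C$ channels, and $r\times r$ filters with $r\ge2$. On an image $z\in\mathbb R^{n\times n}$ it computes $z^0=z$ and
$$
h^l_u=\sum_{a\in[r]^2}W^l_a\,z^{l-1}_{u+a},\qquad z^l_u=\mathrm R(h^l_u),\qquad f(z)=\frac1{n^2}\sum_{u\in\mathbb Z_n^2}\langle w,z^L_u\rangle .
$$
Indices are cyclic, $W^1_a\in\mathbb R^{C\times1}$, $W^l_a\in\mathbb R^{C\times C}$ for $l\ge2$, and $w\in\mathbb R^C$. All weights are independent standard Gaussians. Other layerwise variances, such as those of He initialization, only multiply $f$ by a positive constant.

The receptive field has side $s=L(r-1)+1$. Hence
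$$
f(z)=\frac1{n^2}\sum_{u\in\mathbb Z_n^2}\varphi\big([z]^s_u\big),\tag{1}
$$
where $\varphi$ is Lipschitz, positively homogeneous, and independent of $n$.

**Definition 1 (Layouts).** Let $k$ divide $n$. The *tiling* and the *enlargement* of $x\in X$ are the $n\times n$ images
$$
(Tx)_u=x_{u\bmod k},\qquad (Ux)_u=x_{\lfloor ku/n\rfloor}.
$$

**Definition 2 (Reprogramming).** A *reprogramming* of $f$ with layout $E\in\{T,U\}$ and resolution $n$ is a function
$$
F(x)=A\,f(p+\eta Ex)+B,\qquad x\in X .
$$
The *program* $p\in\mathbb R^{n\times n}$ and the *contrast* $\eta>0$ satisfy $\|p\|_\infty+\eta\le1$. We call $A>0$ the *gain* and $B\in\mathbb R$ the *offset*.

The network thus receives a convex combination of $Ex$ and a fixed image with pixels in $[-1,1]$. Classifying by the sign of $F$ amounts to comparing $f$ with a threshold.

## 3 Main Results

All proofs are deferred to the appendices. A function on a cube is called smooth if it is the restriction of a $C^\infty$ function on the ambient space.

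**Theorem 1.** *There is an event $\mathcal E$, determined by the weights, with*
$$
\mathbb P(\mathcal E^c)\le\min\Big\{\frac12,\ \kappa\Big(\frac1L+\frac1{C^{1/6}}\Big)\Big\}+\kappa_r\Big(\frac1C+\frac{L^3}{2^{C}}\Big),\tag{2}
$$
*on which the following holds for every $k\le(L-2)(r-1)$. There are $M\in\mathbb N$ and $\eta>0$ such that, for every smooth $g:X\to\mathbb R$ and every multiple $n$ of $M$, some reprogramming $F$ with layout $T$, resolution $n$ and contrast $\eta$ satisfies*
$$
\sup_{x\in X}|F(x)-g(x)|=O(1/n).
$$
*The gain depends on $g$ but not on $n$. In particular, the reprogrammings of $f$ are dense in the continuous functions on $X$.*

**Remark 1.** Take $r=3$, $L=\lceil k/2\rceil+2$ and $C=\lceil4\log_2L\rceil$. Then (2) tends to zero as $k\to\infty$. The network has $O(k\log^2k)$ weights, with an absolute implied constant. For large $k$ this is fewer than the number of pixels in a single task input.

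**Remark 2.** Any two disjoint compact subsets of $X$ are separated by a smooth function. On $\mathcal E$, a program and a threshold therefore classify them without error. The gap between the two classes at the output of $f$ does not shrink as $n$ grows. Several classes are handled by several thresholds.

### 3.1 Optimal Depth

**Proposition 1.** *If $L(r-1)+1<k$, then for any weights, every reprogramming $F$ with layout $T$ satisfies*
$$
\sup_{x\in X}\Big|F(x)-\prod_vx_v\Big|\ge1 .
$$

Thus $\lceil (k-1)/(r-1)\rceil$ layers are necessary. The depth condition of Theorem 1 asks for at most three more.

### 3.2 The Capacity of a Program

**Theorem 2.** *Assume $\mathcal E$, and let $k\le(L-2)(r-1)$. There is a constant $\Gamma$, depending only on the weights and on $k$, with the following property. For all distinct $x_1,\dots,x_N\in X$ with rational pixels and all $y\in\mathbb R^N$, some reprogramming with layout $T$ and $n^2\le\Gamma N$ satisfies*
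$$
F(x_t)=y_t,\qquad t=1,\dots,N.
$$
*Conversely, for any weights and inputs and for almost every $y$, these equations require $n^2\ge N-3$.*

The size of the canvas does not depend on the distances between the inputs, although the gain does.

### 3.3 Enlarged Inputs

The layout $U$ corresponds to the second scheme of Englert and Lazić (2022), with resizing by pixel replication.

**Definition 3 (Pairwise function).** A function on $X$ is *pairwise* if it has the form $\sum_{v\sim v'}g_{vv'}(x_v,x_{v'})$ with continuous terms. The sum is over horizontally or vertically adjacent pixels of $\mathbb Z_k^2$.

**Theorem 3.** *Let $k\ge2$.*

1. *Assume $\mathcal E$ and $(L-2)(r-1)\ge2$. There is $M\in\mathbb N$ such that, for every pairwise $g$ with smooth terms and all large multiples $n$ of $kM$, some reprogramming with layout $U$ satisfies*
$$
\sup_{x\in X}|F(x)-g(x)|=O(n^{-1/2}),\qquad A\eta=O(n).
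$$
2. *For any weights, every reprogramming with layout $U$ is within uniform distance $\mathrm{Lip}(\varphi)\,k^2s^2A\eta/n^2$ of a pairwise function. The Lipschitz constant is taken with respect to $\|\cdot\|_\infty$.*

Under the assumptions of part 1, the uniform limits of reprogrammings with $A\eta/n^2\to0$ are therefore exactly the uniform limits of pairwise functions. Here the size of the network need not grow with $k$.

**Example 1.** Affine functions are pairwise. Hence every linear threshold function on $\{\pm1\}^{k\times k}$ is computed without error by a program and a threshold. This includes an optimal classifier for each Bernoulli task of Englert and Lazić (2022).

### 3.4 Removing the Offset

If $f\ge0$ on all images, or $f\le0$ on all images, then no program makes it positive on one input and negative on another. On $\mathcal E$, this is the only reason for needing an offset.

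**Corollary 1.** *Assume $\mathcal E$, and suppose that $f$ is positive on some image and negative on another, of any resolutions. Then the targets of Theorem 1 and of Theorem 3(1), under the respective depth assumptions, can be approximated uniformly to any accuracy with $B=0$. The contrast may now depend on the target and the accuracy.*

## 4 Discussion

### 4.1 Color Images

Our results apply to networks with RGB inputs. On gray images such a network sums its first-layer filters over the colors, and the sums are again i.i.d. Gaussian. A task on color images is covered by Theorems 1 and 2 after its color planes are placed side by side in one gray image.

### 4.2 Future Work

Our theorems show that training is not needed for the existence of a program. They do not show that gradient descent finds one. The constants depend on the realized weights and may be very large, and the contrast may be very small. It would be valuable to learn whether training improves these quantities, since that could reconcile the conflicting experiments. We also leave open the extension to strides, skip connections and normalization layers.

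## A Proof of Theorem 1

Section A.1 defines $\mathcal E$ and proves (2). After that the weights are fixed. Section A.2 splits the canvas into cells, Section A.3 represents smooth functions as mixtures of cell responses, and Section A.4 assembles the program.

Throughout the appendices we ignore the constraint $\|p\|_\infty+\eta\le1$. By homogeneity, it is restored by multiplying $p$ and $\eta$ by a common factor and dividing $A$ by that factor. This leaves $F$ and $A\eta$ unchanged.

### A.1 The event $\mathcal E$

The formulas of Section 2 also define $h^l_u$ and $z^l_u$ for images on $\mathbb Z^2$. A *site* is a pair $(l,u)$, and its *field* is $u+[l(r-1)+1]^2$. Pixels are the sites of layer $0$. A *neuron* is a channel at a site of layer $l\ge1$. Its sign, and its vanishing, always refer to its pre-activation.

Call an image *regular* if, at every site of layer $l\ge1$ whose field contains a nonzero pixel, no neuron vanishes and some neuron is positive.

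**Lemma 1.** *Suppose a deterministic family of images has at most $Q$ distinct windows of each side at most $s$. Then all its members are regular, except with probability $LQ2^{-C}$.*

*Proof.* Induct on the layer. The field of a site is the union of the fields of its inputs. If it contains a nonzero pixel, then by induction the input vector of the site is nonzero. Given the earlier layers, the $C$ pre-activations are then independent nondegenerate centered Gaussians. Take a union bound over the distinct windows. ∎

**Lemma 2.** *The probability that $\pm\mathbf 1$ are regular and $f(\mathbf 1)f(-\mathbf 1)\le0$ is at most $\min\{1/2,\ \kappa(L^{-1}+C^{-1/6})\}$.*

*Proof.* On constant images the CNN is a fully connected network with Gaussian matrices $\sum_aW^l_a$. Let $\rho_l$ be the cosine similarity of the layer-$l$ features of $\mathbf 1$ and $-\mathbf 1$. Set $\rho_l=1$ if either feature vector is zero.

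Condition on the first $l$ layers, and suppose both vectors are nonzero. After normalization, $\rho_{l+1}\sqrt{Z_1Z_2}=Z_0$, where $Z_0,Z_1,Z_2$ are averages of $C$ i.i.d. variables of bounded variance. Their means are $\widehat{\mathrm R}(\rho_l),1,1$ (Cho and Saul, 2009). Since
$$
|\rho_{l+1}-\widehat{\mathrm R}(\rho_l)|\le|Z_0-\widehat{\mathrm R}(\rho_l)|+|Z_1-1|+|Z_2-1|,
$$
we get $\mathbb E|\rho_{l+1}-\widehat{\mathrm R}(\rho_l)|\le\kappa_0/\sqrt C$ for an absolute constant $\kappa_0$. If a vector is zero, the difference itself is zero.

For $\rho=\cos\theta$, the inequality $t\ge\sqrt{2(1-\cos t)}$ gives
$$
\widehat{\mathrm R}(\rho)-\rho=\frac1\pi\int_0^\theta t\sin t\,dt\ge\frac{2\sqrt2}{3\pi}(1-\rho)^{3/2}\ge\frac14(1-\rho)^{3/2}.
$$
By Jensen's inequality, $d_l=\mathbb E(1-\rho_l)$ satisfies
$$
d_{l+1}\le d_l-\tfrac14d_l^{3/2}+\kappa_0/\sqrt C .
$$
The right side is increasing in $d_l\in[0,2]$. Put $d_*=(8\kappa_0/\sqrt C)^{2/3}$. Once $d_l\le d_*$, this inequality persists. While $d_l>d_*$, we have $d_{l+1}\le d_l-d_l^{3/2}/8$, and so $d_{l+1}^{-1/2}\ge d_l^{-1/2}+1/16$. Hence $d_L\le\max\{d_*,256/L^2\}$.

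Given nonzero last-layer features at angle $\theta$, the readout gives them opposite signs with probability $\theta/\pi$. The features are nonnegative, so $\theta/\pi\le1/2$. Also $\theta/\pi\le\sin(\theta/2)$, and $\mathbb E\sin(\theta/2)\le\sqrt{d_L/2}$. ∎

**The hole.** Put $m=(L-2)(r-1)$ and $\Omega=[m+r]^2$. A site is *inner* if its field lies in $\Omega$, and *outer* otherwise. For $l\le L-1$, the inner sites of layer $l$ have positions in $\{0,\dots,m_l\}^2$, where $m_l=(L-1-l)(r-1)$. Layer $L-1$ has one inner site, the *apex*. Layer $L$ has none.

Let $o=(0,0)$ and $o'=(m_0,m_0)$, two opposite corners of $\Omega$. An inner site is *plain* if its field contains neither. In a layer $l\le L-2$, the only inner sites that are not plain are $(0,0)$ and $(m_l,m_l)$. We use two facts.

- **(P1)** Every inner site of layer $l\ge1$ has a plain input, since it has $r^2\ge4$ inputs.
- **(P2)** Every plain site $(l,u)$ with $l\le L-3$ is an input of a plain site.

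To see (P2), note that the inner sites reading $(l,u)$ form the nonempty product of the integer intervals
$$
\big[\max\{0,u_j-r+1\},\ \min\{u_j,m_{l+1}\}\big],\qquad j=1,2.
$$
If none of them is plain, this product is the single point $(0,0)$ or $(m_{l+1},m_{l+1})$. That forces $u=(0,0)$ or $u=(m_l,m_l)$, a contradiction.

Let $I=\{0,\dots,m\}^2\setminus\{(0,0),(m,m)\}$ be the set of plain first-layer positions. The *selected neurons* are the neurons of channel $1$ at these positions. Their pre-activations are $\langle\omega_i,z\rangle$, where $\omega_i\in\mathbb R^\Omega$ is the first filter placed at $i\in I$. Write $h_c$ for the pre-activation of channel $c$ at the apex.

**Lemma 3.** *Except with probability $\kappa_r(1/C+L^32^{-C})$, the first $L-1$ layers determine a set $G$ of at least $C/4$ channels with the following property. For each $c\in G$ there is $p^*\in\mathbb R^\Omega$ such that:*

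1. *The inner neurons that vanish at $p^*$ are exactly the selected neurons and the apex neuron $c$.*
2. *For all small $y\in\mathbb R^\Omega$,*
$$
h_c(p^*+y)=\langle\nu,y\rangle+\sum_{i\in I}\gamma_i\mathrm R(\langle\omega_i,y\rangle),\tag{3}
$$
*where every $\gamma_i$ is nonzero, and $\nu$ and the $\omega_i$ are linearly independent.*
3. *For $S\subseteq I$, put $\nu_S=\nu+\sum_{i\in S}\gamma_i\omega_i$. Then $\langle\nu_S,y\rangle\ne0$ for every $y\in\mathbb Q^\Omega$ whose support is not contained in $\{o,o'\}$.*

*Proof. Step 1: the selected neurons vanish.* Almost surely all weights are nonzero. Consider a nontrivial combination $\sum_i\lambda_i\omega_i$. Let $i_-$ and $i_+$ be the lexicographically first and last indices with nonzero coefficients. The combination is nonzero at the two distinct pixels $i_-$ and $i_++(r-1,r-1)$, because only one term reaches each of them.

Hence the $\omega_i$ are linearly independent, and their span contains no $e_v$. They all vanish at $o$ and $o'$, so their span also excludes the first filter placed at $(0,0)$ or at $(m,m)$. A generic $p_0$ orthogonal to all the $\omega_i$ therefore has no zero pixel, and channel $1$ does not vanish at these two positions. Choose such a $p_0$ as a measurable function of the first filter alone.

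The other filters are independent of $p_0$. Apply the proof of Lemma 1, using channels $2,\dots,C$ in the first layer. Except with probability $\kappa_rL^32^{-C}$, only the selected inner neurons vanish at $p_0$, and every inner site of layer $l\ge1$ has a positive neuron.

*Step 2: a path of images.* Define
$$
p(t)=p_0+\mathrm R(t)e_o+\mathrm R(-t)e_{o'},\qquad t\in\mathbb R.
$$
Plain sites do not depend on $t$. By (P1), the input vector of every inner site is nonzero for all $t$.

Almost surely, each unselected inner neuron vanishes for only finitely many $t$. In the first layer, it is affine on each half-line and nonzero at $t=0$. For a later layer, let $Z$ consist of $0$ and the zeros of the unselected inner neurons of all earlier layers. By induction, $Z$ is finite and is determined by the earlier layers. Almost surely no inner neuron of the current layer vanishes on $Z$. Each of them is affine on each component of $\mathbb R\setminus Z$. It therefore has finitely many zeros, all outside $Z$, and has nonzero slope at each zero.

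*Step 3: one apex neuron vanishes.* Let $G=\{c:h_c(e_o)h_c(e_{o'})<0\}$. By Lemma 1, the input vectors of the apex for $e_o$ and $e_{o'}$ are nonzero, except with probability $\kappa_rL^32^{-C}$. They are supported on the offsets $(0,0)$ and $(r-1,r-1)$ respectively, so they are orthogonal. Given the earlier layers, the channels thus belong to $G$ independently with probability $1/2$. Hence $|G|\ge C/4$, except with probability $4/C$.

For $c\in G$, homogeneity shows that $h_c(p(t))$ has opposite signs as $t\to\pm\infty$. Let $t^*$ be its smallest zero, and put $p^*=p(t^*)$. By Step 2, no unselected inner neuron below the apex vanishes at $p^*$. The weights of the other apex channels are independent of $t^*$ and of the earlier layers, so almost surely these channels do not vanish either. This proves part 1.

Freezing the signs of the nonvanishing neurons gives (3). The nonzero slope at $t^*$ equals $\nu_o$ or $-\nu_{o'}$, so $\nu$ is not in the span of the $\omega_i$.

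*Step 4: no cancellation.* The coefficient $\gamma_i$ is a sum of products of weights. The sum is over the paths from the selected neuron $i$ to the apex neuron $c$ whose intermediate neurons are positive at $p^*$. Such a path exists by (P2), because each plain site has a positive neuron.

The monomial of a path records all its offsets and channels, so distinct paths have distinct monomials. Thus, for each fixed sign pattern that admits a path, the sum is a nonzero polynomial in the weights. There are finitely many patterns, and almost surely none of these polynomials vanishes. So $\gamma_i\ne0$.

Likewise, $\langle\nu_S,y\rangle$ is a sum over paths that start at pixels, weighted by $y$, with the selected neurons in $S$ treated as positive. There is such a path from every plain pixel. There are countably many rational $y$, so the same argument proves part 3. ∎

The program cannot change the readout. To obtain (3) with a coefficient of either sign, we vary the surroundings of the hole. Let $q_0$ equal $0$ on $\Omega$ and $1$ elsewhere, and put
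$$
q_1=q_0+\mu\,e_{(s-1,0)},\qquad q_2=q_0+\mu\,e_{(0,s-1)},\qquad\mu>0.
$$
The two brightened pixels lie outside $\Omega$.

The apex is read by the sites $(L,-a)$, $a\in[r]^2$. Let $\chi^j_a\in\{0,1\}^C$ indicate the positive neurons of $(L,-a)$ on the image $q_j$. With these signs frozen, the apex output enters $\sum_u\langle w,z^L_u\rangle$ with coefficient vector
$$
\alpha^j=\sum_{a\in[r]^2}(W^L_a)^\top(w\odot\chi^j_a)\in\mathbb R^C .
$$

**Lemma 4.** *There is a deterministic $\mu$ such that, except with probability $\kappa_r(1/C+L^32^{-C})$, some $c\in G$ satisfies $\alpha^1_c>0>\alpha^2_c$.*

*Proof.* Let $Y_j$ be the input vector of the site $(L,0)$ on $q_j$. As $\mu\to\infty$, the vectors $Y_1/\mu$ and $Y_2/\mu$ converge to vectors supported on the offsets $(r-1,0)$ and $(0,r-1)$ respectively. The limits are nonzero if single-pixel images are regular. We can therefore fix $\mu$ so that, outside an event of the permitted probability, $Y_1$ and $Y_2$ are nonzero and their angle is at least $\pi/3$. Condition on the first $L-1$ layers, with this property and with $|G|\ge C/4$. Write $W_a=W^L_a$.

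*Decoupling.* Let $P$ be the orthogonal projection of $\mathbb R^C$ onto the span of all vectors $z^{L-1}_{a'-a}(q_j)$ with $a,a'\in[r]^2$ and $j\in\{1,2\}$. Its rank is at most $8r^2$. The indicators $\chi^j_a$ depend only on the matrices $W_{a'}P$.

Take independent copies $W'_a$, and put $\widetilde W_a=W'_aP+W_a(\mathrm{Id}-P)$. These matrices have i.i.d. standard Gaussian entries and are independent of $w$ and of the indicators. Define $\widetilde\alpha^j$ like $\alpha^j$, with $\widetilde W_a$ in place of $W_a$ and with the same indicators. Then
$$
\alpha^j-\widetilde\alpha^j=\sum_aP(W_a-W'_a)^\top(w\odot\chi^j_a).
$$
Average over $w$ first, and then apply the Cauchy–Schwarz inequality to the sum over $a$. This gives
$$
\mathbb E\|\alpha^j-\widetilde\alpha^j\|^2\le r^2\sum_a\mathbb E\|(W_a-W'_a)P\|_F^2\le16r^6C.\tag{4}
$$

*The decoupled signs.* Put $v^j=(w\odot\chi^j_a)_{a\in[r]^2}$. Then $\widetilde\alpha^j_c=\langle\xi_c,v^j\rangle$, where the $\xi_c$ are independent standard Gaussian vectors, independent of $(v^1,v^2)$.

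Let $N_1$ be the set of channels of $(L,0)$ that are positive on $q_1$ but not on $q_2$. Define $N_2$ symmetrically. Each channel lies in $N_j$ with probability at least $1/6$, independently across channels. By Chebyshev's inequality, except with probability $\kappa/C$,
$$
\sum_{c'\in N_j}w_{c'}^2\ge C/12\quad(j=1,2),\qquad\|w\|^2\le2C .
$$
Then $\|v^j\|\le r\sqrt{2C}$, and each $v^j$ is at distance at least $\sqrt{C/12}$ from the span of the other. Their angle is therefore at least $1/(5r)$.

Given such $v^1,v^2$, the event $\widetilde\alpha^1_c>0>\widetilde\alpha^2_c$ has probability at least $1/(32r)$. With $\Delta=\sqrt C/(400r)$, each event $|\widetilde\alpha^j_c|\le\Delta$ has probability at most $3/(400r)$. Consequently
$$
\mathbb P\big(\widetilde\alpha^1_c>\Delta,\ \widetilde\alpha^2_c<-\Delta\big)\ge\frac1{64r},
$$
and these events are independent across $c$. Except with probability $\kappa_r/C$, they occur for at least $C/(512r)$ channels of $G$.

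If none of these channels satisfies the conclusion, then $\sum_j\|\alpha^j-\widetilde\alpha^j\|^2\ge\Delta^2C/(512r)$. By (4) and Markov's inequality, this has probability at most $\kappa_r/C$. ∎

We define $\mathcal E$ by the following conditions.

- **(E1)** The images $\pm\mathbf 1$, $q_1$, $q_2$, and all black squares of side at least $s$ on a white background are regular.
- **(E2)** $f(\mathbf 1)f(-\mathbf 1)>0$.
- **(E3)** The conclusions of Lemmas 3 and 4 hold. We fix a channel $c$ from Lemma 4 and its image $p^*$, and write $\alpha_j=\alpha^j_c$.
- **(E4)** For every $k$, cyclic convolution with the first filter is invertible on $\mathbb R^{k\times k}$. The sums of this filter's first row, of its first column, and of all its entries are nonzero.

The images in (E1) have at most $\kappa s^2$ distinct windows of each side at most $s$. Indeed, a window meets a large square in a product of two intervals, each a prefix or a suffix of its side. Condition (E4) holds almost surely, since each determinant is a polynomial in the filter that is nonzero for a filter with a single nonzero entry. Lemmas 1–4 now give (2).

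### A.2 Cells

Assume $\mathcal E$, and let $M\ge4s+k$ be a multiple of $2k$. A *cell pattern* is an image $q$ on $\mathbb Z^2$ that is white outside $[s,M-s)^2$. Put
$$
\Phi_q(z)=\sum_{u\in[M]^2}\varphi\big([q+z]^s_u\big).
$$
Divide a canvas into $M\times M$ cells, and let the program $p$ show a pattern $q^{(v)}$ on the cell with origin $v$. A window that starts in one cell sees only the white margins of the other cells. By (1),
$$
n^2f(p+z)=\sum_v\Phi_{q^{(v)}}(z_{v+\cdot}).\tag{5}
$$
We use three kinds of pattern.

*White and black cells.* The white cell is $q=\mathbf 1$. A black cell contains one black square of side $M-2s-k$. By (E1), $\Phi_q$ is affine near $z=0$ in both cases.

For the white cell, the derivative of $\Phi_q$ in direction $\mathbf 1$ is $M^2f(\mathbf 1)$. In a black cell, all but $O(M)$ windows are entirely black, with a constant independent of $M$. Its derivative is therefore $-M^2f(-\mathbf 1)+O(M)$. By (E2), we may fix $M$ so large that **these two derivatives have opposite signs**.

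*Hole cells.* A hole cell is a translate of $q_j+\epsilon p^*+y$, where $j\in\{1,2\}$ and $y\in\mathbb R^\Omega$ is small. By (E1), no outer neuron vanishes on $q_j$. Fix $\epsilon>0$ so small that adding $\epsilon p^*$ preserves the signs of all outer neurons.

With these signs frozen, $\Phi_q$ is linear in the pixels and in the outputs of the inner neurons. Apply Lemma 3, which holds at $\epsilon p^*$ by homogeneity. For small $y$ and $z$, and with $\zeta=y+z$, we obtain
$$
\Phi_q(z)=\mathrm{const}+\langle\lambda_j,\zeta\rangle+\sum_{i\in I}\beta_{j,i}\mathrm R(\langle\omega_i,\zeta\rangle)+\alpha_j\mathrm R\Big(\langle\nu,\zeta\rangle+\sum_{i\in I}\gamma_i\mathrm R(\langle\omega_i,\zeta\rangle)\Big).\tag{6}
$$
Here $\alpha_1>0>\alpha_2$, all vectors are translated with the hole, and $\lambda_j,\beta_{j,i}$ are fixed coefficients.

Suppose the cell sees the image $z=\eta Ex$, where $x\in[-1,1]^K$ and $E$ is a linear map with $\|Ex\|_\infty\le\|x\|_\infty$. The *response* of the cell is the function $x\mapsto\Phi_q(\eta Ex)/\eta$, considered up to an additive constant. Write $\bar\omega_i=E^\top\omega_i$, $\bar\nu=E^\top\nu$ and $\bar\nu_S=E^\top\nu_S$. Set
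$$
\tau_1=\|\omega_i\|_1+1,\qquad\tau_0=\|\nu\|_1+2\tau_1\sum_i|\gamma_i|+1,\qquad\mathcal B=[-\tau_0,\tau_0]\times[-\tau_1,\tau_1]^I .
$$
For $b=(b_0,(b_i)_{i\in I})\in\mathcal B$, define
$$
\begin{aligned}
H_b(x)&=\langle\bar\nu,x\rangle+\sum_i\gamma_i\mathrm R(\langle\bar\omega_i,x\rangle+b_i),\\
\psi_{j,b}(x)&=\sum_i\beta_{j,i}\mathrm R(\langle\bar\omega_i,x\rangle+b_i)+\alpha_j\mathrm R\big(b_0+H_b(x)\big).
\end{aligned}\tag{7}
$$
Note that $|H_b|\le\tau_0-1$ on the cube.

By linear independence, we can choose $y$, linearly in $\eta b$, so that $\langle\nu,y\rangle=\eta b_0$ and $\langle\omega_i,y\rangle=\eta b_i$. Fix $\eta$ so small that (6) applies for all $b\in\mathcal B$, and that white and black cells respond linearly. Then **the response of a hole cell is $\psi_{j,b}$ plus a linear function that does not depend on $b$.**

All these patterns are uniformly bounded, so the final rescaling of $\eta$ does not depend on the target.

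### A.3 Mixtures of responses

For $S\subseteq I$, say that $b$ has *type $S$* if $b_i=\tau_1$ for $i\in S$ and $b_i=-\tau_1$ for $i\in I\setminus S$. For such $b$, the first sum in $\psi_{j,b}$ is affine, and $H_b(x)=\langle\bar\nu_S,x\rangle+\mathrm{const}$.

**Lemma 5.** *Let $\mathcal V$ be a convex cone of functions on $[-1,1]^K$. Suppose it contains all affine functions, and all integrals $\int\psi_{j,b}\,d\pi(b)$ with $j\in\{1,2\}$ and $\pi$ a finite positive measure on $\mathcal B$. Let $\mathcal V_0$ be the linear space $\mathcal V\cap(-\mathcal V)$.*

1. *If $\bar\omega_i=\bar\omega_{i'}$ for some $i\ne i'$, then $\langle\bar\omega_i,x\rangle^2\in\mathcal V_0$.*
2. *If $\langle\bar\omega_i,x\rangle^2\in\mathcal V_0$ for all $i$, and the $\bar\omega_i$ span $\mathbb R^K$, then $\mathcal V$ contains every smooth function.*

*Proof.* We use the identity
$$
\int_{-\tau}^\tau\mathrm R(t+t')\,dt'=\tfrac12(\tau+t)^2,\qquad|t|\le\tau.\tag{8}
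$$

For part 1, take $b$ of type $S$ and integrate $\psi_{j,b}$ over $b_0$. By (8), $\alpha_j\langle\bar\nu_S,x\rangle^2\in\mathcal V$ for both $j$. Hence $\langle\bar\nu_S,x\rangle^2\in\mathcal V_0$. The alternating sum of these squares over $S\subseteq\{i,i'\}$ is $2\gamma_i\gamma_{i'}\langle\bar\omega_i,x\rangle\langle\bar\omega_{i'},x\rangle$. This proves part 1.

For part 2, we first remove the first sum in $\psi_{j,b}$. Set every coordinate of $b$ except $b_i$ to its minimum. Then $\psi_{j,b}=\beta_{j,i}\mathrm R(\langle\bar\omega_i,x\rangle+b_i)$. So the function
$$
\beta_{j,i}\int_{-\tau_1}^{\tau_1}\mathrm R(\langle\bar\omega_i,x\rangle+b_i)\,\vartheta(b_i)\,db_i\tag{9}
$$
lies in $\mathcal V$ for bounded measurable $\vartheta\ge0$. For constant $\vartheta$ it lies in $\mathcal V_0$, by (8) and the hypothesis. Every bounded function is a nonnegative function plus a constant. Thus (9) lies in $\mathcal V_0$ for every bounded measurable $\vartheta$.

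Next integrate $\psi_{j,b}$ against a bounded density $\vartheta\ge0$ on $\mathcal B$, and subtract the terms of the form (9). Using both values of $j$, we get
$$
\int_{\mathcal B}\mathrm R\big(b_0+H_b(x)\big)\vartheta(b)\,db\in\mathcal V_0.\tag{10}
$$
By linearity, (10) also holds for signed bounded $\vartheta$.

Choose a smooth function $\Psi_0$, compactly supported in $(-\tau_0,\tau_0)$, with $\Psi_0(t)=e^t$ for $|t|\le\tau_0-1$. Then $\Psi_0(t)=\int\mathrm R(t+b_0)\Psi_0''(-b_0)\,db_0$. Since $H_b$ does not depend on $b_0$, (10) gives
$$
\int_{[-\tau_1,\tau_1]^I}e^{H_b(x)}\,\vartheta(b)\,db\in\mathcal V_0\tag{11}
$$
for every bounded measurable $\vartheta$ on $[-\tau_1,\tau_1]^I$. The exponential factorizes:
$$
e^{H_b(x)}=e^{\langle\bar\nu,x\rangle}\prod_{i\in I}e^{\gamma_i\mathrm R(\langle\bar\omega_i,x\rangle+b_i)}.
$$

For a smooth compactly supported function $\Psi$ on $\mathbb R$,
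$$
\int_{\mathbb R}e^{\gamma\mathrm R(t-t')}\big(\Psi''-\gamma\Psi'\big)(t')\,dt'=\gamma\Psi(t).\tag{12}
$$
Indeed, the part $t'<t$ equals $\Psi'(t)$, and the part $t'>t$ equals $\gamma\Psi(t)-\Psi'(t)$.

Now let $g$ be smooth. The map $x\mapsto(\langle\bar\omega_i,x\rangle)_{i\in I}$ is injective and sends the cube into $(-\tau_1,\tau_1)^I$. Using a linear left inverse and a cutoff, choose a smooth $\Psi$, compactly supported in this open box, such that on the cube
$$
\Psi\big((\langle\bar\omega_i,x\rangle)_{i\in I}\big)=g(x)e^{-\langle\bar\nu,x\rangle}.
$$
Take
$$
\vartheta(b)=\Big[\prod_{i\in I}\big(\gamma_i^{-1}\partial_i^2-\partial_i\big)\Psi\Big](-b).
$$
Applying (12) in each coordinate shows that the integral in (11) equals $g(x)$. ∎

**Lemma 6.** *Let $\xi$ be a random function on $[-1,1]^K$ whose realizations are uniformly bounded and $\Lambda$-Lipschitz. For every $J$, there are realizations $\xi_1,\dots,\xi_J$ such that $\sum_t\xi_t-J\,\mathbb E\xi$ is within uniform distance $O(\Lambda\sqrt J)$ of a constant. The implied constant depends only on $K$.*

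*Proof.* Take independent copies, and put $Z_x=\sum_t(\xi_t(x)-\mathbb E\xi(x))$. By Hoeffding's inequality, $Z_x-Z_{x'}$ has sub-Gaussian norm at most $\kappa\Lambda\sqrt J\,\|x-x'\|$. Dudley's inequality (Vershynin, 2018, Section 8.1) gives
$$
\mathbb E\sup_x|Z_x-Z_0|\le\kappa\Lambda\sqrt J\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt,
$$
where $\mathcal N(t)$ is the covering number of the cube at radius $t$. The integral is finite and depends only on $K$. ∎

### A.4 Assembling the program

Let $k\le m$, $K=k^2$ and $E=T$. Since $k$ divides $M$, all cells see the same image. We allow the black square or the hole to have its origin at any point of $(s,s)+[k]^2$.

The vector $\bar\omega_i$ is the first filter wrapped around $\mathbb Z_k^2$ and placed at the position of neuron $i$ modulo $k$. The set $I$ contains $[k]^2\setminus\{(0,0)\}$, as well as $(0,k)$ and $(k,0)$. So all residues occur, and by (E4) the $\bar\omega_i$ span $\mathbb R^K$.

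White cells, black cells, and hole cells with $b$ a vertex of $\mathcal B$ have linear responses. Let $\mathcal S\subset\mathbb R^K$ be the finite set of their slopes.

**Lemma 7.** *The convex cone generated by $\mathcal S$ is $\mathbb R^K$.*

*Proof.* The function $\Phi_{\mathbf 1}(\eta Tx)$ is invariant under cyclic shifts of $x$. The difference $\Phi_q-\Phi_{\mathbf 1}$ can be written as a sum over all windows of the plane, so it commutes with translations. Hence $\mathcal S$ is closed under cyclic shifts.

The sum of all cyclic shifts of $\lambda$ is $\langle\lambda,\mathbf 1\rangle\mathbf 1$. White and black cells give opposite signs of $\langle\lambda,\mathbf 1\rangle$, so the cone contains $\pm\mathbf 1$. For any $\lambda\in\mathcal S$, the vector $-\lambda$ is the sum of the other shifts of $\lambda$, minus $\langle\lambda,\mathbf 1\rangle\mathbf 1$. So the cone is a linear space.

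For $b$ of type $S$, changing $b_0$ from $-\tau_0$ to $\tau_0$ changes the slope by $\alpha_j\bar\nu_S$. The space thus contains every $\bar\nu_S$, and therefore every $\bar\omega_i=(\bar\nu_{\{i\}}-\bar\nu_\emptyset)/\gamma_i$. ∎

*Proof of Theorem 1.* Let $\mathcal V$ consist of the constants plus the integrals of cell responses against finite positive measures. By Lemma 7, $\mathcal V$ contains all affine functions. It therefore meets the hypothesis of Lemma 5 for each placement of the hole.

We have $\bar\omega_{(0,k)}=\bar\omega_{(k,0)}$. As the hole runs through its $k^2$ placements, this vector runs through all cyclic shifts of the wrapped filter. By Lemma 5(1), all the squares $\langle\bar\omega_i,x\rangle^2$ lie in $\mathcal V_0$. By Lemma 5(2), $g\in\mathcal V$.

Thus $g=\mathrm{const}+\Pi\,\mathbb E\xi$, where $\xi$ is the response of a random cell. We may assume $\Pi>0$, since by Lemma 7 we can add a nontrivial mixture whose response is zero. The responses are uniformly Lipschitz, and they are uniformly bounded once normalized to vanish at $x=0$.

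For $n=JM$, fill the $J^2$ cells according to Lemma 6. By (5),
$$
\frac{n^2}{\eta}f(p+\eta Tx)=\mathrm{const}+\frac{J^2}{\Pi}g(x)+O(J)
$$
uniformly on $X$. Take $A=\Pi M^2/\eta$, and choose $B$ to cancel the constant. The error is $O(1/J)=O(1/n)$. Finally, smooth functions are dense in the continuous functions on $X$. ∎

## B Proof of Proposition 1

If $s<k$, every window of $Tx$ misses some coordinate of $x$. By (1), $F$ is a sum of functions that each ignore a coordinate. For $x$ uniform on $\{\pm1\}^{k\times k}$, it follows that $\mathbb E[F(x)\prod_vx_v]=0$. Hence $\mathbb E(F(x)-\prod_vx_v)^2\ge1$. ∎

## C Proof of Theorem 2

We first interpolate in one dimension using only two fixed coefficients.

**Lemma 8.** *Let $\alpha_1>0>\alpha_2$ and $\Lambda>0$. There is an integer $J_0$ with the following property. Let $t_1<\dots<t_N$, and let $y_1,\dots,y_N$ satisfy $|y_{i+1}-y_i|\le\Lambda(t_{i+1}-t_i)$. Then these data are interpolated by a constant plus at most $J_0N$ terms $\alpha_j\mathrm R(t-\theta)$, with $j\in\{1,2\}$ and $\theta\in[t_1,t_N]$.*

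*Proof.* Proceed from left to right. At $t_i$, add terms with coefficient $\alpha_1$ until the slope is at least $\Lambda$. At a point $\theta\in[t_i,t_{i+1}]$, add terms with coefficient $\alpha_2$ until the slope is at most $-\Lambda$.

The increment over $[t_i,t_{i+1}]$ is continuous in $\theta$. It is at most $-\Lambda(t_{i+1}-t_i)$ for $\theta=t_i$, and at least $\Lambda(t_{i+1}-t_i)$ for $\theta=t_{i+1}$. So some $\theta$ gives the increment $y_{i+1}-y_i$.

The slope never exceeds $\Lambda+\max_j|\alpha_j|$ in absolute value. Each interval therefore uses a bounded number of terms. ∎

*Proof of Theorem 2.* Work in the setting of Section A.4, and fix one placement of the hole. The vectors $\bar\nu_S$ span $\mathbb R^K$, so choose a basis $v_1,\dots,v_K$ among them. The set $\Omega\setminus\{o,o'\}$ contains a $k\times k$ block. By Lemma 3(3), the numbers $\langle v_\ell,x_t\rangle$, $t=1,\dots,N$, are therefore distinct for each $\ell$.

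By (7), for each $\ell$ and $j$ there is a kind of hole cell whose response is
$$
\langle\lambda_{\ell,j},x\rangle+\alpha_j\mathrm R(\langle v_\ell,x\rangle-\theta).
$$
Through $b_0$ we can place $\theta$ anywhere in the range of $\langle v_\ell,\cdot\rangle$ on $X$, or switch the second term off. Neither choice affects $\lambda_{\ell,j}$.

Put $D=\sum_{\lambda\in\mathcal S}\|\lambda\|$. Choose $\Lambda$ so that every vector of norm at most $D$ has coordinates of absolute value at most $\Lambda-1$ in the basis $(v_\ell)$. Take $J_0$ from Lemma 8, and reserve $J_0N$ cells of each of the $2K$ kinds. Their fixed slopes sum to a vector $\lambda^*$ of norm $O(N)$.

By Lemma 7, the origin is an interior point of the convex hull of $\mathcal S$. So there is an integer $J=O(N)$ such that $-\lambda^*\in J\operatorname{conv}(\mathcal S)$ and $J+2KJ_0N$ is a perfect square. Write $-\lambda^*$ as a nonnegative combination of $\mathcal S$ with coefficients summing to $J$. Round the coefficients to nonnegative integers with the same sum, moving each by at most one. Add the corresponding $J$ cells.

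The cells now fill a square canvas with $O(N)$ pixels. Their total fixed slope has norm at most $D$, so it equals $\sum_\ell\sigma_\ell v_\ell$ with $|\sigma_\ell|\le\Lambda-1$.

It remains to choose the thresholds. For $\ell\ge2$, use the reserved cells of direction $v_\ell$ to interpolate the values $-\sigma_\ell\langle v_\ell,x_t\rangle$ at the points $\langle v_\ell,x_t\rangle$. For $\ell=1$, interpolate $-\sigma_1\langle v_1,x_t\rangle+\epsilon'y_t$, with $\epsilon'>0$ so small that Lemma 8 applies. Switch off the unused terms. By (5),
$$
\frac{n^2}\eta f(p+\eta Tx_t)=\mathrm{const}+\epsilon'y_t,\qquad t=1,\dots,N.
$$
A suitable gain and offset give $F(x_t)=y_t$. None of the cell counts depended on the inputs or the labels.

For the converse, fix $n$. The map $(p,\eta,A,B)\mapsto(F(x_t))_{t\le N}$ is locally Lipschitz on a subset of $\mathbb R^{n^2+3}$. If $n^2+3<N$, its image has measure zero. There are finitely many such $n$. ∎

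## D Proof of Theorem 3

The image $Ux$ consists of $k^2$ monochromatic blocks of side $n/k$.

*Part 1.* Take $M$ and $\eta$ from Section A.2, and let $n=kJM$. Shift the grid of cells by $(M/2,M/2)$. Each block then contains $(J-1)^2$ *interior cells*. Each of the $2k^2$ borders between adjacent blocks runs through the middle of $J-1$ *border cells*. The remaining $k^2$ cells cover the corners, and we make them white. Since $M/2\ge s$, the response of an interior cell depends on one pixel of $x$, and that of a border cell on two.

Consider a vertical border between $x_v$ and $x_{v'}$. Place the hole so that only its first column lies on the side of $x_v$. This is possible because $M\ge4s$. Let $\sigma_0$ be the sum of the first column of the first filter, and let $\sigma$ be the sum of all its entries. With $K=2$,
$$
\bar\omega_i=\begin{cases}(\sigma_0,\ \sigma-\sigma_0)&\text{if $i$ lies in the first column,}\\ (0,\ \sigma)&\text{otherwise.}\end{cases}
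$$
These vectors span $\mathbb R^2$ by (E4). Each occurs at least twice, since $m\ge2$.

Apply Lemma 5 to the cone generated by the affine functions and the mixtures of the $\psi_{j,b}$. It shows that $g_{vv'}$ is an affine function plus a mixture of responses of hole cells. Horizontal borders are treated in the same way, using the first row. A border with no term in $g$ is assigned the zero function.

Let $\Pi>0$ bound the total masses of these finitely many mixtures. Divide each mixture by $\Pi$, and give the remaining probability to the white cell. The resulting random border cell has expected response $g_{vv'}/\Pi$ plus an affine function. By Lemma 6, the border cells can be chosen so that the total response of border and corner cells is
$$
\frac{J-1}{\Pi}g(x)+\langle\lambda,x\rangle+O(\sqrt J),\qquad\|\lambda\|=O(J).
$$

In block $v$, white and black interior cells respond with fixed multiples of $x_v$, of opposite signs. As we turn its $(J-1)^2$ cells from white to black one at a time, their total coefficient moves in bounded steps between two values of order $J^2$ and of opposite signs. For large $J$, it can therefore cancel $\lambda_v$ up to $O(1)$. Doing this in every block gives
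$$
\frac{n^2}\eta f(p+\eta Ux)=\mathrm{const}+\frac{J-1}\Pi g(x)+O(\sqrt J).
$$
Take $A=\Pi n^2/(\eta(J-1))$, and choose $B$ to cancel the constant. Then $A\eta=O(n)$, and the error is $O(n^{-1/2})$.

*Part 2.* If $n/k\ge s$, all but at most $k^2s^2$ windows lie within one block or within two adjacent blocks. Their terms in (1) sum to a pairwise function. Each remaining term differs from its value at $x=0$ by at most $\mathrm{Lip}(\varphi)\eta$. Multiplying by $A/n^2$ gives the bound. If $n/k<s$, there are fewer than $k^2s^2$ windows in total, and the same estimate applies to all of them. ∎

## E Proof of Corollary 1

Let $z^\pm$ be images with $\pm f(z^\pm)>0$. Extend $z^\pm$ periodically over a square of side $D$, a multiple of its resolution, and set all other pixels to zero. Call the result $y^\pm$. Since $\varphi(0)=0$, and only $O(D)$ windows cross the boundary of the square,
$$
\sum_{u\in\mathbb Z^2}\varphi\big([y^\pm]^s_u\big)=D^2f(z^\pm)+O(D).
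$$
Fix $D$ so large that these two sums are positive and negative, respectively.

Let $F=Af(p+\eta Ex)+B$ be a reprogramming from Theorem 1 or Theorem 3(1), with $n\ge D+s$ and $B\ne0$. Let $y$ be the image $y^\pm$ whose sign is that of $B$. For $t\ge0$, put
$$
\Delta_t(x)=A\big(f(p+ty+\eta Ex)-f(p+\eta Ex)\big).
$$
The function $t\mapsto\Delta_t(0)$ is continuous and starts at zero. By homogeneity, it tends to infinity with the sign of $B$. Choose $t$ with $\Delta_t(0)=B$.

At most $(D+s)^2$ windows meet the support of $y$. Hence, whatever the value of $t$,
$$
|\Delta_t(x)-B|\le2\,\mathrm{Lip}(\varphi)(D+s)^2\,\frac{A\eta}{n^2}.
$$
In both theorems $A\eta/n^2\to0$. So $Af(p+ty+\eta Ex)$ converges uniformly to the target as $n\to\infty$, and it has no offset. Rescaling the program and the contrast restores the pixel range. ∎
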